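\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vh}{\hat V}
\newcommand{\sh}{\hat S}
\newcommand{\vhn}{\hat V_{\mathrm{ney}}}

\title{Short Proofs of Two Concentration Inequalities\\ for Randomization Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance-adaptive confidence intervals of \citet{F26} for the sample average treatment effect rest on two theorems: an empirical Bernstein inequality for independent variables with arbitrary means, and a lower-tail bound for Neyman's variance estimator. We prove the first in full, with slightly better constants, by telescoping along a stochastically increasing family of product measures. The proof needs no martingales, averaging over permutations or symmetric polynomials, and it closes a gap in the original argument. The second theorem is false with its stated constant, as an explicit example shows. We prove a corrected version using Jensen's and H\"older's inequalities in place of a log-Sobolev inequality. The new constant is less than twice the stated one and is asymptotically optimal as the design becomes unbalanced.
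\end{abstract}

\section{Introduction}

In the design-based analysis of an experiment, the participants and their potential outcomes are fixed and only the allocation to treatment is random. The usual target is the sample average treatment effect (SATE)
\[
\tau_n=\frac1n\sum_{i=1}^n\big(Y_i(1)-Y_i(0)\big).
\]
If the outcomes are bounded, a concentration inequality for an unbiased estimator of $\tau_n$ gives a confidence interval that is valid at every sample size. A short interval should adapt to the observed variance, and each of the two standard designs puts an obstacle in the way. Under independent assignment, the summands of the estimator have different, unknown means. Under complete randomization, the two arms are dependent samples drawn without replacement.

\citet{F26} addresses these obstacles with two theorems, which are presented as that article's key technical results. His Theorem~3.3 is an empirical Bernstein inequality that does not depend on the order of the data. His Theorem~4.3 bounds the expectation of Neyman's variance estimator in terms of its observed value. Theorem numbers and constants refer throughout to the original version of September 2026.

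We treat both results. Theorem~\ref{thm:eb} below contains the first at full strength, in both its implicit and its explicit form. The second cannot be proved at full strength, because Proposition~\ref{prop:counter} refutes it. Theorem~\ref{thm:ney} gives the same statement with a corrected constant. Apart from textbook inequalities and Neyman's variance formula, everything we use is proved here.

\subsection{Related Work}

The empirical Bernstein inequality of \citet{MP09} combines separate bounds for the mean and the variance. \citet{F26} instead builds a supermartingale and averages it over all orderings of the data, following \citet{B24}. This gives a bound for each fixed value of a parameter $\lambda$. The last step of his proof inserts a value of $\lambda$ that depends on the sample variance, which a bound for fixed $\lambda$ does not permit. A later revision of the article states a weaker mixture bound in place of the theorem. We show that the original statement is true.

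What is needed is a bound that holds for all $\lambda$ at once. We obtain it from a maximal inequality for products, Lemma~\ref{lem:max}, whose statement is known. For variables with a common upper bound on their means, it was conjectured by \citet{WZ03} and \citet{G05} and proved by \citet{M26} and \citet{ZD26}. The latter authors give a short proof by leave-one-out duality. Their hypothesis does not cover the SATE, where individual means may exceed the average mean. The version for the average mean is Theorem~5.2 of \citet{M26}, the closest earlier result. Their route shows that normalized, weighted elementary symmetric polynomials form a demi-supermartingale, extends Ville's inequality to such processes, and bounds the product by the polynomials.

Like both earlier proofs, ours splits according to the first crossing of a level and uses monotonicity. The simplification is to treat each normalized product as a probability density. The resulting product measures are stochastically ordered, whatever the means are, and this one fact replaces the rest of the machinery. To pass from products to the sample variance we use an elementary inequality of \citet{FGL15}, as do \citet{WR24} and \citet{OJ24}.

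For Neyman's estimator, \citet{F26} combines a self-bounding property, the modified log-Sobolev inequality in \citet{S21} and Herbst's argument. We use instead the idea of \citet{H63} that a U-statistic is an average of sums over small blocks. \citet{AKW22} and \citet{Bl25} carried this idea over to sampling without replacement. Our bound for a single arm, Lemma~\ref{lem:arm}, is an instance of their method, and it also follows from Corollary~3 of \citet{ACKW26}. We give a direct proof in which one block of size three takes care of odd sample sizes.

\subsection{Organization of the Article}

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:indep} concerns independent assignment, and Section~\ref{sec:cre} concerns complete randomization. Section~\ref{sec:disc} says what remains open. The main text sketches the two central arguments, and the appendix gives them in full.

\section{Setting}\label{sec:setting}

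Each unit $i\in[n]:=\{1,\ldots,n\}$ has two fixed potential outcomes $Y_i(0)$ and $Y_i(1)$. It receives a random treatment $Z_i\in\{0,1\}$, and we observe $Y_i(Z_i)$. Statements about experiments are made under the following assumptions.

\begin{assumption}[Randomized Experiment]
The law of $Z=(Z_1,\ldots,Z_n)$ is known, and $\pi_i:=\PR(Z_i=1)\in(0,1)$ for every $i$.
\end{assumption}

\begin{assumption}[Boundedness]
All potential outcomes lie in a known interval $[a,b]$, where $a<b$.
\end{assumption}

Both of our bounds are expressed through one function. Let $\psi(\lambda):=-\log(1-\lambda)-\lambda$ on $[0,1)$ and $h_1(u):=u-\log(1+u)$ on $[0,\infty)$. For $q\ge0$ and $t>0$, define
\begin{equation}\label{eq:R}
R(q,t):=\inf_{0<\lambda<1}\frac{t+\psi(\lambda)\,q}{\lambda}.
\end{equation}
This function is non-decreasing in $q$. Lemma~\ref{lem:calc} in the appendix shows that
\begin{equation}\label{eq:Rform}
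R(q,t)=q\,h_1^{-1}(t/q)\le\sqrt{2qt}+t.
\end{equation}
At $q=0$, the middle expression is read as its limit $t$.

\section{Independent Assignment}\label{sec:indep}

We first state the inequality for general independent variables and then apply it to Bernoulli trials.

\subsection{Concentration Inequalities}

\begin{theorem}\label{thm:eb}
Let $n\ge2$ and let $X_1,\ldots,X_n$ be independent, with $X_i\in[l_i,u_i]$ and $\E[X_i]=\mu_i$. Put $c_i:=(l_i+u_i)/2$, $L:=\max_i(u_i-l_i)>0$ and
\[
\vh:=\frac1{n(n-1)}\sum_{i<j}\big((X_i-c_i)-(X_j-c_j)\big)^2.
\]
Let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:eb}
\bigg|\frac1n\sum_{i=1}^n(X_i-\mu_i)\bigg|\le\frac Ln\,R\bigg(\frac{(n-1)\vh}{L^2},\,\log(2/\delta)\bigg).
\end{equation}
On the same event, with $\epsilon_n:=\frac1n\sum_{j=1}^n\frac1j$,
\begin{equation}\label{eq:orig}
\begin{aligned}
\bigg|\frac1n\sum_{i=1}^n(X_i-\mu_i)\bigg|
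&\le(1+\epsilon_{n-1})\frac{\vh}{L}\,h_1^{-1}\bigg(\frac{L^2\log(2/\delta)}{(1+\epsilon_{n-1})(n-1)\vh}\bigg)\\
&\le\sqrt{\frac{2(1+\epsilon_{n-1})\vh\log(2/\delta)}{n-1}}+\frac{L\log(2/\delta)}{n-1}.
\end{aligned}
\end{equation}
\end{theorem}

Display \eqref{eq:orig} is Theorem~3.3 of \citet{F26}. The complete proof is in Appendix~\ref{app:indep}.

\begin{proof}[Proof sketch]
Rescale to $[0,1]$, let $\bar\mu$ be the average mean, and consider $W_\gamma=\prod_i(1+\gamma(X_i-\bar\mu))$. Reweighting the law of the data by $W_\gamma$ gives a product measure that increases stochastically with $\gamma$. The bounds on the probabilities of first crossing a level then telescope, so $\sup_\gamma W_\gamma$ obeys Markov's inequality as if $\gamma$ were fixed. A change of parameter recentres the product at the sample mean, and a quadratic lower bound on the logarithm gives \eqref{eq:eb}.
\end{proof}

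\begin{remark}
By \eqref{eq:R}, inequality \eqref{eq:eb} says that
\[
\exp\bigg(\frac\lambda L\Big|\sum_{i=1}^n(X_i-\mu_i)\Big|-\psi(\lambda)\frac{(n-1)\vh}{L^2}\bigg)\le\frac2\delta\qquad\text{for all }\lambda\in[0,1).
\]
Integrating over $\lambda$ shows that it also implies the mixture bound in the revised article, for every mixing distribution.
\end{remark}

\subsection{Bernstein-type Intervals}

Let $m:=(a+b)/2$. The midpoint-differenced estimator $\hat\tau_n^{\mathrm{mid}}$ is the average of the terms
\[
\hat\tau_{n,i}:=\big(Y_i(1)-m\big)\frac{Z_i}{\pi_i}-\big(Y_i(0)-m\big)\frac{1-Z_i}{1-\pi_i}.
\]
The following interval is contained in the explicit interval of \citet[Prop.~3.6]{F26}.

\begin{proposition}
Let $n\ge2$, let $Z_1,\ldots,Z_n$ be independent and let $\alpha\in(0,1)$. Write $\underline\pi:=\min_i\min\{\pi_i,1-\pi_i\}$ and $\vh:=\frac1{n-1}\sum_i(\hat\tau_{n,i}-\hat\tau_n^{\mathrm{mid}})^2$. With probability at least $1-\alpha$, the SATE lies in
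\[
\Bigg[\hat\tau_n^{\mathrm{mid}}\pm\Bigg(\sqrt{\frac{2\vh\log(2/\alpha)}{n}}+\frac{b-a}{\underline\pi}\,\frac{\log(2/\alpha)}n\Bigg)\Bigg].
\]
\end{proposition}

\begin{proof}
The $\hat\tau_{n,i}$ are independent with means $Y_i(1)-Y_i(0)$, and they lie in $[-L/2,L/2]$ for $L=(b-a)/\underline\pi$. Apply \eqref{eq:eb} and \eqref{eq:Rform}.
\end{proof}

\section{Completely Randomized Assignment}\label{sec:cre}

Now let the treated units form a uniformly random subset of size $n_1$, and let $n_0=n-n_1$. We write $Z\sim\mathrm{CRE}(n_0,n_1)$ and $\pi=n_1/n$. Let $S(k)$ be the sample variance of $Y_i(k)$ over all units, $\sh(k)$ its sample variance over arm $k$, and $S(\tau)$ the sample variance of $Y_i(1)-Y_i(0)$ over all units. In each case the divisor is the number of terms minus one. The variance formula and the variance estimator of \citet{N23} are
\[
V:=\mathrm{Var}(\sqrt n\,\hat\tau_n)=\frac n{n_1}S(1)+\frac n{n_0}S(0)-S(\tau),\qquad
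\vhn:=\frac n{n_1}\sh(1)+\frac n{n_0}\sh(0),
\]
where $\hat\tau_n$ is the difference between the arm means. Since $\E[\sh(k)]=S(k)$, we have $V\le\E[\vhn]$.

\subsection{A Counterexample}

Theorem~4.3 of \citet{F26} asserts that, for $n_0,n_1\ge2$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:claim}
V^{1/2}\le\E[\vhn]^{1/2}\le\vhn^{1/2}+(b-a)\sqrt{\frac{c\log(1/\delta)}n}
\end{equation}
with probability at least $1-\delta$, where
\begin{equation}\label{eq:c}
c=\frac{n\,(n_0^2+n_1^2)^2}{n_0n_1^3(n_0-1)+n_1n_0^3(n_1-1)}.
\end{equation}

\begin{proposition}\label{prop:counter}
Let $Z\sim\mathrm{CRE}(900,100)$ and $[a,b]=[0,1]$. For $\delta=0.05$, there are potential outcomes for which \eqref{eq:claim} fails with probability greater than $\delta$. For $\delta=0.899$, this is so even for the inequality between the two outer terms of \eqref{eq:claim}.
\end{proposition}

\begin{proof}
Here $c/n=6724/80262<0.0838$. Take $Y_i(0)=0$ and $Y_i(1)=\one\{i\le K\}$. Then
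\[
S(1)=S(\tau)=\frac{K(1000-K)}{999000},\qquad \E[\vhn]=10\,S(1),\qquad V=9\,S(1).
\]
Moreover, $\vhn=0$ whenever the first $K$ units are all controls.

For $K=27$, this event has probability $\prod_{j=0}^{26}\frac{900-j}{1000-j}\ge(874/974)^{27}>0.053$. On it \eqref{eq:claim} fails for $\delta=0.05$, because $\E[\vhn]>0.26>0.0838\log20$.

For $K=1$, the event has probability $0.9$, and $V=0.009>0.0838\log(1/0.899)$.
\end{proof}

\begin{remark}
Two steps of the original proof break down. The weight that splits the cross term in the self-bounding lemma must lie in $[0,1]$, but the chosen weight is negative for this design. Also, the entropy bound is derived in a way that requires $\lambda\ge0$ and is then used for $\lambda<0$.
\end{remark}

\subsection{Concentration of Neyman's Variance Estimator}

\begin{theorem}\label{thm:ney}
Let $Z\sim\mathrm{CRE}(n_0,n_1)$ with $n_0,n_1\ge2$, let $\delta\in(0,1)$, and put
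\[
c^*:=\frac{n^2}{n_0^2}+\frac{n^2}{n_1^2},\qquad\kappa:=\frac{(b-a)^2c^*}{n}.
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:ney}
V\le\E[\vhn]\le\vhn+\sqrt{2\kappa\vhn\log(1/\delta)}+\kappa\log(1/\delta).
\end{equation}
In particular, \eqref{eq:claim} holds with $c^*$ in place of $c$.
\end{theorem}

\begin{proof}[Proof sketch]
For outcomes in $[0,1]$, the variable $n_k\sh(k)$ is a conditional expectation of a sum of independent $[0,1]$-valued variables. By Jensen's inequality, its Laplace transform is at most that of a Poisson variable with the same mean. H\"older's inequality carries this bound over to $\vhn/\kappa$, which is a convex combination of $n_0\sh(0)$ and $n_1\sh(1)$. A Chernoff bound finishes the proof; see Appendix~\ref{app:cre}.
\end{proof}

The correction costs little. The denominator in \eqref{eq:c} is less than $n\,n_0^2n_1^2$, so
\[
\frac{c^*}{c}<\frac{n^2}{n_0^2+n_1^2}\le2.
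\]
Hence the square-root term in \eqref{eq:ney} never exceeds the cross term obtained by squaring \eqref{eq:claim}. Only the last term is larger, and by a factor less than two.

Little more can be gained in unbalanced designs. For a general design, the example with $K=1$ has $\E[\vhn]=1/n_1$ and $\PR(\vhn=0)=1-\pi$. Letting $\delta\uparrow1-\pi$ shows that any valid constant in \eqref{eq:claim} is at least
\begin{equation}\label{eq:lower}
\frac1{\pi\log\big(1/(1-\pi)\big)}.
\end{equation}
The ratio of $c^*=\pi^{-2}+(1-\pi)^{-2}$ to this bound tends to one as $\pi\to0$. The bound also rules out \eqref{eq:c} for all large experiments with $2:1$ allocation: at $\pi=1/3$ it exceeds $7.39$, whereas $c\to6.25$.

\section{Discussion}\label{sec:disc}

The empirical Bernstein inequality of \citet{F26} holds as originally stated, and its factor $1+\epsilon_{n-1}$ is unnecessary. For completely randomized experiments, arguments that invoke \eqref{eq:claim} can use $c^*$ in place of $c$. In the explicit Bernstein interval of his Proposition~4.4, this changes only the term of order $1/n$.

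We have not determined the best constant in \eqref{eq:claim} for each design. In particular, we neither prove nor refute the constant \eqref{eq:c} in the special case $n_0=n_1$. There it equals $4n/(n-2)$, while \eqref{eq:lower} and Theorem~\ref{thm:ney} place the best constant between $2/\log2$ and $8$.

\appendix

\section{Proofs of Section~\ref{sec:indep}}\label{app:indep}

\subsection{A Maximal Inequality}

\begin{lemma}\label{lem:max}
Let $X=(X_1,\ldots,X_n)$ have independent coordinates in $[0,1]$ with means $\mu_i$, and let $\bar\mu:=\frac1n\sum_i\mu_i$. For $\gamma\in\Gamma:=\{\gamma\ge0:\gamma\bar\mu<1\}$ and $x\in[0,1]^n$, put
\[
W_\gamma(x):=\prod_{i=1}^n\big(1+\gamma(x_i-\bar\mu)\big).
\]
Then $\PR\big(\sup_{\gamma\in\Gamma}W_\gamma(X)>e^t\big)\le e^{-t}$ for every $t>0$.
\end{lemma}

\begin{proof}
Every factor of $W_\gamma$ is positive, so $W_\gamma$ is non-decreasing in each coordinate. By independence and $1+z\le e^z$,
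\[
\E[W_\gamma(X)]=\prod_{i=1}^n\big(1+\gamma(\mu_i-\bar\mu)\big)\le1.
\]
Let $P$ be the law of $X$, and let $Q_\gamma$ be the product probability measure with density
\[
\frac{dQ_\gamma}{dP}(x)=\frac{W_\gamma(x)}{\E[W_\gamma(X)]}=\prod_{i=1}^n\big(1+\theta_i(\gamma)(x_i-\mu_i)\big),\qquad
\theta_i(\gamma):=\frac{\gamma}{1+\gamma(\mu_i-\bar\mu)}.
\]
This density is at least $W_\gamma$. The marginals of $Q_\gamma$ satisfy
\[
Q_\gamma(x_i>z)=\PR(X_i>z)+\theta_i(\gamma)\,\E\big[(X_i-\mu_i)\one\{X_i>z\}\big].
\]
The last expectation is the covariance of two non-decreasing functions of $X_i$, so it is non-negative. Also, $\theta_i'(\gamma)=(1+\gamma(\mu_i-\bar\mu))^{-2}>0$. Each marginal therefore increases stochastically with $\gamma$. Call a Borel set increasing if its indicator is non-decreasing in each coordinate. Applying the marginal quantile functions to the same $n$ independent uniform variables shows that
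\begin{equation}\label{eq:mono}
Q_\gamma(A)\le Q_{\gamma'}(A)\qquad\text{whenever $\gamma\le\gamma'$ and $A$ is increasing.}
\end{equation}

Fix $\gamma_1<\dots<\gamma_K$ in $\Gamma$. Let $A_0:=\emptyset$ and $A_k:=\{x:\max_{j\le k}W_{\gamma_j}(x)>e^t\}$. These sets are nested, and each is increasing. On $A_k\setminus A_{k-1}$, the density of $Q_{\gamma_k}$ exceeds $e^t$. Hence, by \eqref{eq:mono},
\begin{align*}
e^tP(A_K)&\le\sum_{k=1}^K\big(Q_{\gamma_k}(A_k)-Q_{\gamma_k}(A_{k-1})\big)\\
&=Q_{\gamma_K}(A_K)+\sum_{k=1}^{K-1}\big(Q_{\gamma_k}(A_k)-Q_{\gamma_{k+1}}(A_k)\big)\le1.
\end{align*}
Let the finite grid increase to $\Gamma\cap\mathbb Q$. Since $W_\gamma(x)$ is continuous in $\gamma$, the claim follows.
\end{proof}

\subsection{The Empirical Bernstein Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
Replace $X_i$ by $\frac12+(X_i-c_i)/L\in[0,1]$. This divides the deviation by $L$ and $\vh$ by $L^2$, so we may assume $[l_i,u_i]=[0,1]$ for all $i$. Let $\bar X$ be the sample mean, and put
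\[
d:=\bar X-\bar\mu,\qquad q:=\sum_{i=1}^n(X_i-\bar X)^2=(n-1)\vh,\qquad t:=\log(2/\delta).
\]
For $\lambda\in(0,1)$ and $\xi\ge-1$, we have the inequality of \citet{FGL15},
\begin{equation}\label{eq:fan}
\lambda\xi-\log(1+\lambda\xi)=\int_0^\lambda\frac{s\,\xi^2}{1+s\xi}\,ds\le\xi^2\int_0^\lambda\frac{s}{1-s}\,ds=\psi(\lambda)\,\xi^2.
\end{equation}

By Lemma~\ref{lem:max}, with probability at least $1-\delta/2$ we have $\log W_\gamma(X)\le t$ for all $\gamma\in\Gamma$ simultaneously. Work on this event, and for $\lambda\in(0,1)$ take $\gamma:=\lambda/(1-\lambda d)>0$. The condition $\gamma\bar\mu<1$ is equivalent to $\lambda\bar X<1$, so $\gamma\in\Gamma$. Moreover,
\[
1+\gamma(X_i-\bar\mu)=\frac{1+\lambda(X_i-\bar X)}{1-\lambda d}.
\]
Using $-\log(1-z)\ge z$, inequality \eqref{eq:fan} and $\sum_i(X_i-\bar X)=0$, we obtain
\[
t\ge-n\log(1-\lambda d)+\sum_{i=1}^n\log\big(1+\lambda(X_i-\bar X)\big)\ge\lambda nd-\psi(\lambda)\,q.
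\]
This holds for every $\lambda\in(0,1)$, so $nd\le R(q,t)$. The same argument for the variables $1-X_i$ gives $-nd\le R(q,t)$ with probability at least $1-\delta/2$. A union bound proves \eqref{eq:eb}.

Finally, $R(q,t)/n\le R\big((1+\epsilon_{n-1})q,t\big)/(n-1)$. Applying \eqref{eq:Rform} to the right-hand side gives both lines of \eqref{eq:orig}.
\end{proof}

\section{Proofs of Section~\ref{sec:cre}}\label{app:cre}

Mapping the outcomes affinely onto $[0,1]$ divides every term of \eqref{eq:ney} by $(b-a)^2$. We therefore assume $[a,b]=[0,1]$.

\subsection{A Single Arm}

\begin{lemma}\label{lem:arm}
Let $Z\sim\mathrm{CRE}(n_0,n_1)$ with $n_0,n_1\ge2$. For $k\in\{0,1\}$ and $s\ge0$,
\[
\E\big[e^{-s\,n_k\sh(k)}\big]\le\exp\big(-(1-e^{-s})\,n_kS(k)\big).
\]
\end{lemma}

\begin{proof}
For $B\subseteq[n]$ with $|B|\ge2$, the sample variance of the $Y_i(k)$ over $B$ is
\[
S_B=\binom{|B|}2^{-1}\sum_{\{i,j\}\subseteq B}\frac{(Y_i(k)-Y_j(k))^2}2.
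\]
This formula has two consequences. First, the average of $S_B$ over all subsets $B$ of a given size in a set $T$ equals $S_T$. Second, $|B|S_B\le1$ when $|B|\in\{2,3\}$. This is clear for two points. For three points with consecutive gaps $u,v\ge0$, we have $3S_B=\frac12\big(u^2+v^2+(u+v)^2\big)\le(u+v)^2\le1$.

Write $n_k=r_1+\dots+r_J$ with each $r_j\in\{2,3\}$. Draw independent uniform subsets $B_j\subseteq[n]$ of sizes $r_j$, which may overlap. Then draw $T$ uniformly among the sets of size $n_k$ that contain their union. The joint law is invariant under permutations of $[n]$. Hence $T$ is uniform, so $S_T$ has the law of $\sh(k)$. For the same reason, given $T$, each $B_j$ is uniform among the subsets of $T$ of size $r_j$.

The variables $\xi_j:=r_jS_{B_j}$ are thus independent, lie in $[0,1]$, and satisfy $\E[\sum_j\xi_j\mid T]=n_kS_T$ and $\sum_j\E[\xi_j]=n_kS(k)$. By Jensen's inequality and the bound $e^{-s\xi}\le1-(1-e^{-s})\xi$ on $[0,1]$,
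\[
\E\big[e^{-s\,n_kS_T}\big]\le\prod_{j=1}^J\E\big[e^{-s\xi_j}\big]\le\prod_{j=1}^J\big(1-(1-e^{-s})\E[\xi_j]\big)\le\exp\big(-(1-e^{-s})\,n_kS(k)\big).\qedhere
\]
\end{proof}

\subsection{Combining the Arms}

\begin{proof}[Proof of Theorem~\ref{thm:ney}]
Put $U:=\vhn/\kappa$, $\nu:=\E[U]$ and $t:=\log(1/\delta)$. Then $U=w_0\,n_0\sh(0)+w_1\,n_1\sh(1)$, where the weights $w_k:=n/(\kappa n_k^2)$ sum to one. H\"older's inequality and Lemma~\ref{lem:arm} give, for $s\ge0$,
\[
\E\big[e^{-sU}\big]\le\prod_{k=0}^1\E\big[e^{-s\,n_k\sh(k)}\big]^{w_k}\le\exp\big(-(1-e^{-s})\,\nu\big).
\]

We claim that $\PR(\nu>U+R(U,t))\le\delta$. The variable $U$ takes finitely many values. Let $v$ be the largest of them with $\nu>v+R(v,t)$; if there is none, the claim is trivial. By \eqref{eq:R}, there is a deterministic $\lambda\in(0,1)$ with $\lambda(\nu-v)-\psi(\lambda)v>t$. Take $s:=-\log(1-\lambda)=\lambda+\psi(\lambda)$. Markov's inequality yields
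\[
\PR\big(\nu>U+R(U,t)\big)\le\PR(U\le v)\le e^{sv}\,\E\big[e^{-sU}\big]\le e^{sv-\lambda\nu}<e^{-t}=\delta.
\]

By \eqref{eq:Rform}, we therefore have $\nu\le U+\sqrt{2Ut}+t$ with probability at least $1-\delta$. Multiplying by $\kappa$ and recalling $V\le\E[\vhn]$ gives \eqref{eq:ney}. The right-hand side of \eqref{eq:ney} is at most $\big(\vhn^{1/2}+\sqrt{\kappa t}\big)^2$, which gives \eqref{eq:claim} with $c^*$.
\end{proof}

\section{An Elementary Identity}

\begin{lemma}\label{lem:calc}
Relation \eqref{eq:Rform} holds for all $q\ge0$ and $t>0$.
\end{lemma}

\begin{proof}
Let $q,u>0$. The concave function $\lambda\mapsto\lambda u-\psi(\lambda)$ is maximal at $\lambda=u/(1+u)$, where it equals $h_1(u)$. By \eqref{eq:R}, we thus have $qu\le R(q,t)$ if and only if $q\,h_1(u)\le t$. Since $h_1$ is an increasing bijection of $[0,\infty)$, this proves the equality.

For $z\ge0$, the bound $e^z\ge1+z+z^2/2$ gives $h_1(z+z^2/2)\ge z^2/2$. Taking $z=\sqrt{2t/q}$ proves the inequality. Finally, $R(0,t)=t$, and $t\le R(q,t)\le\sqrt{2qt}+t$ shows that this is the limit as $q\downarrow0$.
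\end{proof}

\end{document}
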